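# Recoding Approach to Decentralized Stochastic Control: Polynomial Memory and Bandwidth Suffice for Near-Optimality under Bounded Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Memory-limited decentralized stochastic control replaces the observation history of each controller by a finite-dimensional memory. We ask how large this memory must be before little is lost. The question is hard when controllers communicate in continuous time, because a good strategy may use signals of arbitrarily high frequency. We consider finite-horizon diffusions with independent nondegenerate observation noises, uncontrolled diffusion coefficients, and controls that act on the state along its noise directions. Signals and costs are bounded and Lipschitz. The action sets are finite, or they are bounded and the actions enter smoothly.

We prove that controllers that act $n$ times and store $O(n\log n)$ bits come within $O(n^{-1/40})$ of the optimum over all history-dependent strategies. The exponent does not depend on the number of controllers or on the dimensions. It improves to $1/8$ if no controller acts directly on its own observation. In the worst case, a number of bits polynomial in the inverse error is also necessary. For finite action sets and computable data, the optimal cost is computable. The LQG problem with nondegenerate noise and bounded controls has a polynomial rate with a problem-dependent exponent.

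## I. INTRODUCTION

Sensor networks, vehicle formations and cell populations are steered by several agents who see different data. Decentralized stochastic control (DSC) models these agents as a team with a common cost. The action of one controller can serve as a message to another. This makes the problem nonconvex even for linear dynamics and quadratic costs [1].

Tottori and Kobayashi [2] proposed to restrict every controller to a finite-dimensional memory, extending their single-controller theory [3] and the finite-state controllers of [4]. The resulting problem, memory-limited DSC (ML-DSC), can be studied through a Fokker–Planck equation and a Hamilton–Jacobi–Bellman equation. In their model the controls enter the observation drifts, and their numerical example uses this as a communication link. They give no bound on the loss caused by the memory restriction.

Approximating one good strategy shows that some finite memory is nearly optimal, but it gives no bound on the size of that memory. The obstacle is communication. In every time interval, a continuous-time channel has infinitely many degrees of freedom and permits arbitrarily many rounds of messages.

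In this work we show that polynomial memory and polynomial bandwidth suffice, under the noise and boundedness assumptions of Sec. II. Controllers that change their actions $n$ times and store one quantized observation increment per step lose $O(n^{-1/40})$ against the unrestricted global optimum. No nestedness, convexity or weak coupling is assumed. The controllers may communicate directly and may control their own sensors.

Our method is to recode a given strategy. Each controller transmits a slow signal and turns what it receives into a virtual fast observation, on which it runs the original strategy. The slow and fast systems need not be close in total variation. We show that they are close in a weaker norm, which controls the cost and is stable under later communication.

Pradhan and Yüksel [5] proved near-optimality of discrete-time models for DSC by compactness and density arguments, without a rate. Recent work on finite models [6] and on particle approximations [7] concerns a single controller. Rates for piecewise constant controls are known under complete observation [8], [9]. To our knowledge, no rate was known for continuous-time DSC with control-dependent observations, nor was its optimal cost known to be computable. Related questions in information theory are dimension reduction for noninteractive simulation [10] and round reduction for information complexity [11].

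Several of our tools come from elsewhere. The recoding combines Lindeberg's replacement method with the idea of mimicking marginal laws [12], and its smoothing step is in the spirit of [8]. The norm comes from the theory of quasirandom hypergraphs [13], [14]. A matrix inequality comes from low-rank optimization [15].

Sec. II recalls DSC, and Sec. III defines the restricted controllers. Sec. IV presents the recoding approach and the main theorem. Sec. V treats the Linear-Quadratic-Gaussian (LQG) problem, and Sec. VI concludes. The main proofs are in the Appendix.

## II. REVIEW OF DECENTRALIZED STOCHASTIC CONTROL

There are $N\ge1$ controllers. Controller $i$ chooses $u^i_t$ in a Borel subset $U^i$ of a Euclidean space, and $u_t=(u^1_t,\dots,u^N_t)$. On $[0,T]$ the state and the observations satisfy

$$dx_t=b(t,x_t)dt+\sigma(t,x_t)\big(h^0(t,x_t,u_t)dt+d\nu^0_t\big),\tag{1}$$

$$dy^i_t=h^i(t,x_t,u_t)dt+d\nu^i_t,\qquad y^i_0=0.\tag{2}$$

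The standard Wiener processes $\nu^0,\dots,\nu^N$ and the initial state $x_0$ are independent. The matrix $\sigma$ may be degenerate. A *strategy* makes each $u^i$ progressively measurable with respect to $y^i$.

We use the usual weak formulation [16]. Under a reference measure, with expectation $\mathbb E$, let $y^0,\dots,y^N$ be independent standard Wiener processes, independent of $x_0$. Let $x$ solve $dx=b\,dt+\sigma\,dy^0$. Put

$$W=\exp\sum_{j=0}^N\Big(\int_0^Th^j\cdot dy^j-\frac12\int_0^T|h^j|^2dt\Big),\qquad \Phi=\int_0^Tf(t,x_t,u_t)dt+g(x_T).$$

By Girsanov's theorem, (1) and (2) hold under the measure with density $W$. The cost and its optimum are

$$J[u]=\mathbb E[W\Phi],\qquad J^*=\inf_uJ[u].\tag{3}$$

We call the system *party* $0$ and controller $i$ party $i$. Under the reference measure, the $N+1$ parties are independent.

Let $d$ bound the dimensions of $x,y^0,\dots,y^N$. We make two assumptions.

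**(A1)** The functions $b$ and $\sigma$ are $L$-Lipschitz in $(t,x)$. Each of $|b(0,0)|$, $|\sigma(0,0)|$ and $(\mathbb E|x_0|^2)^{1/2}$ is at most $L$.

**(A2)** There is $\Lambda\ge1$ such that each of $h^0,\dots,h^N,f,g$ has an expansion

$$\sum_{\mu\ge1}\psi_\mu(t,x)\prod_{i=1}^N\phi^i_\mu(u^i),\qquad\sum_\mu\big(\sup|\psi_\mu|+\operatorname{Lip}\psi_\mu\big)\le\Lambda,\tag{4}$$

where the $\phi^i_\mu$ are Borel functions with values in $[-1,1]$.

For finite action sets, (A2) only says that these functions are bounded and Lipschitz in $(t,x)$. For bounded action sets, it holds if they are smooth in $u$ and every $u$-derivative, including the zeroth, is bounded and Lipschitz in $(t,x)$, locally uniformly in $u$. To see this, multiply by a cutoff in $u$ and expand in a Fourier series.

## III. MEMORY- AND BANDWIDTH-LIMITED DECENTRALIZED STOCHASTIC CONTROL

### A. Problem formulation

Divide $[0,T]$ into $n$ equal *slots*. Divide the real line into $n+2$ *bins*: $n$ equal pieces of $[-\sqrt n,\sqrt n]$ and two tails. At the end of a slot, controller $i$ multiplies the increment of $y^i$ by $\sqrt{n/T}$ and stores the bin of each coordinate.

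In an *$n$-slot strategy*, each control is constant on every slot and is a function of the bins that its controller has stored so far. Each controller stores at most $nd\lceil\log_2(n+2)\rceil$ bits. As in [2], the control function is designed offline and is not counted as memory. Let $J_n^*$ be the infimum of (3) over $n$-slot strategies.

These strategies are instances of ML-DSC. Let $e_l$ be the $l$th unit vector of $\mathbb R^n$, and define a memory of dimension at most $nd$ by

$$dz^i_t=(e_l\otimes I)\,dy^i_t\ \text{ on slot }l,\qquad z^i_0=0.\tag{5}$$

This memory is linear, needs no memory control, and does not depend on the coefficients or costs. Every $n$-slot strategy has the form $u^i_t=u^i(t,z^i_t)$.

### B. Failure of direct sampling

Suppose that $u^1\in\{\pm1\}$ enters the problem only through $dy^2=u^1dt+d\nu^2$. Take a nearly optimal strategy that is constant on the slots of some grid, and take any refinement of that grid. Let controller 1 multiply its signal by a square wave with mean zero on each refined slot. Let controller 2 multiply $dy^2$ by the same wave before processing it.

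The cost does not change, but the increments of $y^2$ on the refined grid are now pure noise. Thus sampling a good strategy can destroy its communication, however fine the grid is. The code itself has to be changed.

## IV. RECODING APPROACH

### A. Derivation of the error bound

We first treat one controller during one short interval, rescaled to length one. A fast rule receives independent $\mathcal N(0,I/r)$ vectors $\xi_1,\dots,\xi_r$ and takes actions $a_l=a_l(\xi_1,\dots,\xi_{l-1})$. Let $v_l(a)$ be matrices of a common size, Borel in $a$, with Hilbert–Schmidt norm $\|v_l(a)\|_{\rm HS}\le1$. Put

$$X(\xi)=\sum_{l=1}^rv_l(a_l)\xi_l .$$

In the application, $X$ is the first-order change of the controller's likelihood function for the histories of all other parties.

A *slow rule* receives independent $\mathcal N(0,I/m)$ vectors $\xi'_1,\dots,\xi'_m$ and has private randomness. It chooses $a'_l$ before it sees $\xi'_l$. At the end it outputs a virtual sequence $\xi$.

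**Lemma 1.** *Let $q\ge1$ be an integer, let $m=q^{18}$, and let $r$ be a multiple of $m$. There is a random sequence $\tau\in\{1,\dots,r\}^m$, whose law depends only on $q$ and $r$, and for each $\tau$ there is a slow rule, with the following properties.*

1. *For each $\tau$, the output $\xi$ has the law of the fast input, and $a'_l$ has the law of $a_{\tau_l}$.*
2. *For an absolute constant $c_0$, the vector $Z=X(\xi)-\sum_{l=1}^mv_{\tau_l}(a'_l)\xi'_l$ satisfies*
$$\mathbb E_\tau\big\|\mathbb E[ZZ^\top\mid\tau]\big\|_{\rm HS}\le c_0/q.$$
3. *For any $\zeta_1,\dots,\zeta_r$ in the unit ball of a Hilbert space,*
$$\mathbb E_\tau\Big|\frac1m\sum_l\zeta_{\tau_l}-\frac1r\sum_l\zeta_l\Big|^2\le\frac1m.$$

*If the $v_l(a)$ do not depend on $a$, the same holds with $m=q^2$. If the data depend measurably on a parameter, so does the slow rule.*

*Proof.* See Appendix A. ∎

The bound depends neither on $r$ nor on the size of the matrices. The error $Z$ need not be short, since it can be spread over many directions. We therefore need a norm in which such errors are small.

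Let $\Omega=\Omega^0\times\dots\times\Omega^N$ be a product probability space, and let $p=2^{N+1}$. On each edge of the cube $\{0,1\}^{N+1}$ in direction $j$, place an independent sample from $\Omega^j$. The edges at a vertex $\alpha$ give a point $\omega_\alpha\in\Omega$. For real functions in $L^2(\Omega)$, define

$$\langle F_\alpha\rangle=\mathbb E\prod_\alpha F_\alpha(\omega_\alpha),\qquad\|F\|_\diamond=\Big(\mathbb E\prod_\alpha F(\omega_\alpha)\Big)^{1/p}.$$

Parts (a)–(c) below are standard facts about norms of this type [13], [14]. Parts (d) and (e) are the martingale estimates that we need.

**Lemma 2.**

*(a) $\|\cdot\|_\diamond$ is a seminorm, $|\langle F_\alpha\rangle|\le\prod_\alpha\|F_\alpha\|_\diamond$, and $|\mathbb EF|\le\|F\|_\diamond\le\|F\|_2$.*

*(b) If $\phi$ depends on one party and $|\phi|\le1$, then $\|\phi F\|_\diamond\le\|F\|_\diamond$.*

*(c) Regard $F$ as the random vector $F(\omega^j,\cdot)$ in the $L^2$ space of the parties other than $j$. Then $\|F\|_\diamond^2\le\|\mathbb E[F\otimes F]\|_{\rm HS}$.*

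*Now let each $\Omega^j$ be the product of a past coordinate and a new coordinate. Let $\mathcal F$ be generated by all past coordinates.*

*(d) Let the $F_l$ be finitely many $\mathcal F$-measurable functions, and let the $\eta_l$ depend only on party $j$. Suppose that $\mathbb E[\eta_l\eta_{l'}|\mathcal F]=0$ for $l\ne l'$ and $\mathbb E[\eta_l^2|\mathcal F]\le s$. Then*
$$\Big\|\sum_l\eta_lF_l\Big\|_\diamond^2\le s\sum_l\|F_l\|_\diamond^2.$$

*(e) Let $M$ be $\mathcal F$-measurable and let $\mathbb E[D|\mathcal F]=0$. Let $D^j$ be the conditional expectation of $D$ given $\mathcal F$ and the new coordinate of party $j$. With $a=\max(\|M\|_\diamond,\|D\|_\diamond)$,*

$$\|M+D\|_\diamond^p\le\|M\|_\diamond^p+2^p\Big(a^{p-2}\max_j\|D^j\|_\diamond^2+a^{p-4}\|D\|_\diamond^4\Big).$$

*Proof.* See Appendix B. ∎

Part (e) explains why very fast dialogue is of little use. Effects that need the new noises of two parties at once do not appear at second order. Combining the lemmas gives the main result.

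**Theorem 1.** *Assume (A1) and (A2). There is a constant $c$, depending only on $N,d,L,T$, such that for every $n\ge1$,*

$$0\le J_n^*-J^*\le e^{c\Lambda^2}n^{-1/40}.\tag{6}$$

*If $h^i$ does not depend on $u^i$ for any $i\ge1$, then (6) holds with exponent $1/8$ in place of $1/40$.*

*Proof.* See Appendix C. ∎

### B. Consequences for memory and computation

The optimal cost of ML-DSC with the memory (5) lies between $J^*$ and $J_n^*$, so it also obeys (6). In terms of bits, accuracy $\varepsilon$ is reached with $O(\varepsilon^{-40}\log(1/\varepsilon))$ bits per controller. In the second case of Theorem 1, $O(\varepsilon^{-8}\log(1/\varepsilon))$ bits suffice.

A polynomial dependence cannot be avoided. Say that a strategy of a single controller *carries $B$ bits across time 1* if its later controls depend only on a $B$-bit function of $y_{0:1}$ and on the observation increments after time 1.

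**Theorem 2.** *For every integer $B\ge1$, there is a problem with two actions that satisfies (A1) and (A2) with $N=1$ and $d=L=T=\Lambda=2$, in which every strategy that carries $B$ bits across time 1 has*
$$J[u]\ge J^*+10^{-2}(4B)^{-7/2}.$$

*Proof.* See Appendix D. ∎

Theorem 1 also gives lower bounds on $J^*$, which no list of good strategies can provide.

**Corollary 1.** *Assume (A1) and (A2) with known $L$ and $\Lambda$. Let the action sets be finite, let $x_0$ be deterministic, and let $T$, $x_0$ and the coefficient and cost functions be computable. Then $J^*$ can be computed to any prescribed accuracy.*

*Proof.* Every constant in the proof of Theorem 1 comes from an explicit estimate, so a sufficient $n$ can be computed. There are finitely many $n$-slot strategies. By the estimate (9), applied on a finer grid, the cost of each is approximated with known error by a finite-dimensional Gaussian integral, which is computable. ∎

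### C. Comparison with completely or partially observable stochastic control

Under complete observation, the rates of [8], [9] come from smoothing a value function on the finite-dimensional state space. Under partial observation, a control in the observation drift acts on the diffusion coefficient of an infinite-dimensional filter. Theorem 1 with $N=1$ covers this controlled sensing problem. For $N\ge2$ there is no common filter, and the proof compares strategies directly.

## V. LINEAR-QUADRATIC-GAUSSIAN PROBLEM

### A. Problem formulation

Let

$$dx_t=(Ax_t+Bu_t)dt+\sigma\,d\nu^0_t,\qquad dy^i_t=(C_ix_t+E_iu_t)dt+d\nu^i_t,\tag{7}$$

with $f=x^\top Qx+u^\top Ru$ and $g=x^\top Px$. The matrices are constant, $\sigma$ is invertible, $x_0$ is Gaussian, and the sets $U^i$ are bounded. The matrix $R$ need not be block diagonal. This class contains the plant and the two communication links in the example of [2], once the controls are restricted to a bounded set.

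### B. Derivation of the error bound

Here (A2) fails, because the observations and costs are unbounded in $x$. However, the factor $e^{c\Lambda^2}$ in (6) can be balanced against the Gaussian tail of the state.

**Theorem 3.** *For every problem of the form (7) with the properties above, there are $\beta>0$ and $C'<\infty$ such that $0\le J_n^*-J^*\le C'n^{-\beta}$ for all $n\ge1$.*

*Proof.* See Appendix E. ∎

The benchmark $J^*$ includes all nonlinear strategies. The approximating controllers use the linear memory (5) with a control function that is in general nonlinear.

## VI. CONCLUSION

For the model (1), (2) under (A1) and (A2), limiting memory and bandwidth causes only a polynomially small loss, even when the controllers communicate. This justifies ML-DSC quantitatively as an approximation of DSC. For finite action sets, it also reduces the unrestricted problem to a finite search of known size.

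We do not claim that the exponents are sharp or that this search is efficient. The constant in our proof grows quickly with $N$. Controlled diffusion coefficients, observation noises shared between controllers, and unbounded LQG controls are not covered.

## APPENDIX

### A. Proof of Lemma 1

In this subsection, $c$ denotes absolute constants.

*Sampling.* Split both $\{1,\dots,r\}$ and $\{1,\dots,m\}$ into $q^{10}$ consecutive blocks of equal size. Choose the $\tau_l$ independently, each uniform in the fast block that corresponds to the block of $l$. The sample mean in property 3 is unbiased and has variance at most $1/m$, which proves that property.

We also need a moment bound. If $V$ is a centered Gaussian vector with $\mathbb E|V|^2\le s$, then
$$\mathbb E|z+V|^4\le|z|^4+6s|z|^2+3s^2.$$
By induction, a sum of $k$ conditionally Gaussian martingale increments of this size has second moment at most $ks$ and fourth moment at most $3k^2s^2$.

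*The slow rule.* Fix $\tau$. Let $X_b$ be the part of $X$ from the first $b$ blocks. Put $Y_b=X_b+G/q$, where $G$ is an independent standard Gaussian vector. Let $P_b(\cdot|y)$ be the conditional law of the whole sequence $\xi$ given $Y_b=y$.

The rule maintains a vector $S_b$ that has the law of $Y_b$ and is independent of later inputs. It draws $S_0$ privately. In block $b+1$ it does the following.

1. It draws $\tilde\xi\sim P_b(\cdot|S_b)$ and plays $a'_l=a_{\tau_l}(\tilde\xi)$.
2. It forms $\hat S=S_b+\sum_lv_{\tau_l}(a'_l)\xi'_l$, summing over the block.
3. It draws $S_{b+1}$ given $\hat S$ from a maximal coupling of the laws of $\hat S$ and $Y_{b+1}$.

After the last block $b^*=q^{10}$, it outputs $\xi\sim P_{b^*}(\cdot|S_{b^*})$. Each pair $(S_b,\tilde\xi)$ has the law of $(Y_b,\xi)$, and so does the final pair. Hence property 1 holds.

*Failure probability.* Let $\eta=X_{b+1}-X_b$ and $\eta'=\sum_lv_{\tau_l}(a_{\tau_l}(\xi))\xi'_l$, where for this calculation $\xi$, $\xi'$ and $G$ are independent. Then $Y_{b+1}=X_b+\eta+G/q$, while $\hat S$ has the law of $X_b+\eta'+G/q$.

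Condition on the first $b$ blocks of $\xi$. Both $\eta$ and $\eta'$ are centered and have third absolute moment at most $cq^{-15}$. Let $\Gamma_l$ be the conditional mean of $v_l(a_l)v_l(a_l)^\top$, so that $\|\Gamma_l\|_{\rm HS}\le1$. The two covariances are the block sums $r^{-1}\sum\Gamma_l$ and $m^{-1}\sum\Gamma_{\tau_l}$. The second has $q^8$ independent terms and is unbiased for the first. Their difference $\Gamma$ therefore satisfies $\mathbb E_\tau\|\Gamma\|_{\rm HS}\le q^{-14}$.

Let $\varphi$ be the density of $G/q$. Its third derivative along any unit vector has $L^1$ norm at most $cq^3$. Moreover,

$$\|\operatorname{tr}(\Gamma\nabla^2\varphi)\|_{L^1}=q^2\,\mathbb E|G^\top\Gamma G-\operatorname{tr}\Gamma|\le\sqrt2\,q^2\|\Gamma\|_{\rm HS}.$$

Expand $\varphi(\cdot-\eta)$ and $\varphi(\cdot-\eta')$ to second order in $L^1$, and then remove the conditioning. The total variation distance between the laws of $\hat S$ and $Y_{b+1}$ has $\tau$-average at most
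$$c\,(q^2q^{-14}+q^3q^{-15})=2cq^{-12}.$$
Let $\mathcal E$ be the event that $S_{b+1}=\hat S$ in every block. Summing over the blocks gives $\mathbb E_\tau\mathbb P(\mathcal E^c|\tau)\le cq^{-2}$.

*The error.* For fixed $\tau$, both $G_0=qS_0$ and $G_1=q(S_{b^*}-X(\xi))$ are standard Gaussian vectors. On $\mathcal E$ we have $Z=(G_0-G_1)/q$. Hence

$$\mathbb E[ZZ^\top]=q^{-1}\mathbb E[1_{\mathcal E}Z(G_0-G_1)^\top]+\mathbb E[1_{\mathcal E^c}ZZ^\top].$$

Bessel's inequality gives $\|\mathbb E[VG_i^\top]\|_{\rm HS}\le\|V\|_2$ for every random vector $V$. We also have $\|Z\|_2\le2$ and $\|Z\|_4\le c$. The right side therefore has norm at most $4/q+c\,\mathbb P(\mathcal E^c|\tau)^{1/2}$. Averaging over $\tau$ proves property 2.

*Action-independent matrices.* Let $m=q^2$, and take the $\tau_l$ independent and uniform on $\{1,\dots,r\}$. Property 3 holds as before. The rule plays $a'_l=a_{\tau_l}(\tilde\xi)$ for a private copy $\tilde\xi$ of the fast input.

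Extend $\sqrt m\,\xi'$ by private coordinates to a standard Gaussian vector $G$ of the length of $\xi$. Put
$$A=r^{-1/2}(v_1,\dots,v_r),\qquad A'=m^{-1/2}(v_{\tau_1},\dots,v_{\tau_m},0).$$
By polar decomposition, there is an orthogonal $O$ such that $A'^\top AO$ is symmetric and positive semidefinite. The rule outputs $\xi=OG/\sqrt r$. Property 1 holds, and $Z=EG$ with $E=AO-A'$.

The remaining inequality is known [15], and we recall its proof. With $S=AO+A'$, the matrix $S^\top E$ is symmetric and $S^\top S\succeq E^\top E$. Since $AA^\top-A'A'^\top=(ES^\top+SE^\top)/2$,

$$2\|AA^\top-A'A'^\top\|_{\rm HS}^2=\operatorname{tr}(E^\top E\,S^\top S)+\operatorname{tr}\big((S^\top E)^2\big)\ge\|EE^\top\|_{\rm HS}^2 .$$

By property 3, the left side has $\tau$-average at most $2/m$. This proves property 2.

Finally, the Bayes kernels and maximal couplings above have explicit formulas in terms of densities, and $O$ can be selected measurably. The rules are therefore measurable in any parameter. ∎

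### B. Proof of Lemma 2

Place independent samples on the edges of any loopless multigraph. At each vertex, place a function of the incident samples. Then
$$\mathbb E\prod_\alpha|F_\alpha|\le\prod_\alpha\|F_\alpha\|_2,$$
which is a case of Finner's inequality [17]. To prove it, merge two vertices by multiplying their functions and integrating over their common edges. By Cauchy–Schwarz, the new function has $L^2$ norm at most the product of the two norms. Repeat until one vertex remains.

(a) Given the samples in direction $j$, the products over the faces $\alpha_j=0$ and $\alpha_j=1$ are independent. Let $A_0$ and $A_1$ be their conditional means. Then $\langle F_\alpha\rangle=\mathbb E[A_0A_1]$. Also, $\mathbb E[A_i^2]$ is the bracket of the family obtained by copying face $i$ onto the opposite face. In particular, a constant family has a nonnegative bracket.

Applying Cauchy–Schwarz in each direction in turn gives the product bound. Expanding $\|F+F'\|_\diamond^p$ then gives the triangle inequality. Taking all but one of the functions equal to $1$ gives $|\mathbb EF|\le\|F\|_\diamond$. The upper bound is Finner's inequality.

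(b) If $\phi=\pm1$, equality holds, because every sample occurs at exactly two vertices. A general $\phi$ is a sum $\sum_{k\ge1}2^{-k}\phi_k$ of such functions.

(c) Integrate over the edges in direction $j$. This leaves $p/2$ copies of the kernel of $\mathbb E[F\otimes F]$ on a loopless multigraph. Apply Finner's inequality.

(d) Let $\chi_l=\mathbb E[\eta_l^2|\mathcal F]^{1/2}$, which depends only on party $j$. Let $e(\alpha)$ be the edge at $\alpha$ in direction $j$. Integrate over the new coordinates. By orthogonality, the two ends of each such edge $e$ must carry the same index $l_e$. Hence

$$\Big\|\sum_l\eta_lF_l\Big\|_\diamond^p=\sum_{(l_e)}\big\langle\chi_{l_{e(\alpha)}}F_{l_{e(\alpha)}}\big\rangle\le\Big(\sum_l\|\chi_lF_l\|_\diamond^2\Big)^{p/2}.$$

Now use (b).

(e) Expand $\|M+D\|_\diamond^p$ according to the set $\mathcal S$ of vertices that carry $D$. The empty set gives $\|M\|_\diamond^p$.

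The new coordinate on an edge from $\alpha\in\mathcal S$ to a vertex outside $\mathcal S$ occurs only in $D(\omega_\alpha)$, so it can be integrated out. Thus the term vanishes if some $\alpha\in\mathcal S$ has no neighbor in $\mathcal S$. If $\alpha$ has exactly one neighbor in $\mathcal S$, in direction $j$, then its factor can be replaced by $D^j$.

The cube has no triangles. So every remaining set of size two or three has two vertices with exactly one neighbor. By (a), its term is at most $a^{p-2}\max_j\|D^j\|_\diamond^2$. A set of size at least four contributes at most $a^{p-4}\|D\|_\diamond^4$. There are $2^p$ sets in all. ∎

### C. Proof of Theorem 1

Here $c$ denotes constants that depend only on $N,d,L,T$, and $C$ denotes constants of the form $e^{c\Lambda^2}$. Both may change from line to line. The inequality $J_n^*\ge J^*$ is immediate.

In the general case, put $q=\lfloor n^{1/20}\rfloor$ and $m=q^{18}$. In the second case, put $q=\lfloor n^{1/4}\rfloor$ and $m=q^2$. We shall prove that $J_n^*-J^*\le Cq^{-1/2}$.

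Group the slots into $K=\lfloor n/m\rfloor$ *frames* of $m$ slots. A frame has length $\Delta=mT/n\le T/q^2$, and the time left after the last frame is less than $\Delta$.

**Step 1: Reduction to a discrete model.** Let $W,\tilde W$ be positive with $L^2$ norms at most $C$, and let $|\Phi|,|\tilde\Phi|\le C$. From $|e^z-e^{z'}|\le(e^z+e^{z'})|z-z'|$ we get

$$|\mathbb E[W\Phi]-\mathbb E[\tilde W\tilde\Phi]|\le C\big(\|\log W-\log\tilde W\|_2+\|\Phi-\tilde\Phi\|_2\big).\tag{8}$$

This applies to all Girsanov densities with $|h^j|\le\Lambda$.

By (8), truncating the series (4) changes $J$ by an amount that tends to zero uniformly in the strategy. Our constants will not depend on the number of terms, so we assume that the sums are finite. In the second case, we first fix the value of $u^i$ in the expansion of $h^i$, so that the truncation remains independent of $u^i$.

Let $t_k=k\Delta$, let $\hat x_0=x_0$, and let
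$$\hat x_{k+1}=\hat x_k+b(t_k,\hat x_k)\Delta+\sigma(t_k,\hat x_k)(y^0_{t_{k+1}}-y^0_{t_k}).$$
Under (A1), the standard Euler estimate [18] gives $\mathbb E|x_t-\hat x_k|^2\le c\Delta$ for $t_k\le t\le\min(t_{k+1},T)$.

On frame $k$, replace $(t,x_t)$ by $(t_k,\hat x_k)$ in the $h^j$ and in $f$. Set these functions to zero after the last frame, and replace $g(x_T)$ by $g(\hat x_K)$. Write $\hat\Phi$ and $\hat J$ for the resulting costs. By (8), every strategy satisfies

$$|J[u]-\hat J[u]|\le C\sqrt\Delta.\tag{9}$$

Call a strategy *fast* if, for some multiple $r$ of $m$, it is constant on $r$ equal parts of each frame and uses only earlier observation increments on that grid. Fast strategies approach $\inf\hat J$, for the following reason.

Given any strategy, average the finite vector of features $\phi^i_\mu(u^i_t)$ over the preceding grid interval. These averages converge in $L^2(dt\times d\mathbb P)$ as $r\to\infty$. Round them to a fine finite net of attainable feature vectors, and choose corresponding actions. By (8), the costs converge. For the resulting strategy, the Brownian bridges of $y^1,\dots,y^N$ between grid points enter $\hat J$ only as independent private randomness. By Fubini's theorem, such randomness can be fixed without raising the cost.

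It now suffices to fix a fast strategy $u$ and find an $n$-slot strategy whose cost $\hat J$ is at most $\hat J[u]+Cq^{-1/2}$.

**Step 2: The likelihood of one frame.** Suppress the arguments $(t_k,\hat x_k)$. Let $u_l$ and $\delta y^j_l$ be the actions and observation increments in frame $k$. Let $\delta y^0$ be the increment of $y^0$ over the whole frame. Put

$$I^0=\Big(\frac1r\sum_lh^0(u_l)\Big)\cdot\delta y^0,\qquad I^j=\sum_lh^j(u_l)\cdot\delta y^j_l\quad(j\ge1),\qquad I=\sum_{j=0}^NI^j.$$

Integrating out the bridges of $y^0$ within the frames gives $\hat J[u]=\mathbb E[W_K\hat\Phi]$. Here $W_k=\ell_0\cdots\ell_{k-1}$ and

$$\log\ell_k=I-\frac\Delta2\Big|\frac1r\sum_lh^0(u_l)\Big|^2-\frac\Delta{2r}\sum_{j\ge1}\sum_l|h^j(u_l)|^2 .$$

Let $\mathcal F_k$ be the past of all parties at time $t_k$. Integrate first over $\delta y^0$, and then over the observation increments from last to first. This gives $\mathbb E[\ell_k|\mathcal F_k]=1$ and $\mathbb E[e^{\lambda I}|\mathcal F_k]\le e^{c\Lambda^2\lambda^2\Delta}$ for all real $\lambda$. Using $|e^z-1-z|\le z^2e^{|z|}$, we obtain

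$$\|W_k\|_2\le C,\qquad\mathbb E[I^2|\mathcal F_k]\le C\Delta,\qquad\mathbb E[(\ell_k-1-I)^2|\mathcal F_k]\le C\Delta^2.\tag{10}$$

The same holds, with $m$ in place of $r$, for a privately randomized strategy that is constant on slots. Primes will denote the quantities of such a strategy.

**Step 3: Construction of the slow strategy.** We build $u'$ frame by frame on a product space. The coordinates of party $0$ are $x_0$ and the frame increments of $y^0$. In each frame, the new coordinate of controller $j$ consists of its $m$ real increments $\delta y'^j_l$ and a private uniform variable.

From its own coordinates, controller $j$ will produce $r$ virtual increments $\delta y^j_l$, which have the reference law given the past. We evaluate $u$, $W_k$ and $\hat\Phi$ on the virtual increments. Thus $\hat J[u]=\mathbb E[W_K\hat\Phi]$ remains true. The two systems share $\hat x$.

Suppose that the construction has reached frame $k$. Fix $j\ge1$ and the past $\omega^j$ of controller $j$. Define

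$$\bar h^j_l(a)=\mathbb E[h^j(a,u_l^{-j})|\mathcal F_k],\qquad w=\|W'_k(\omega^j,\cdot)\|_2 .$$

Here $u_l^{-j}$ denotes the actions of the other controllers when their virtual pasts are continued with the reference law. The norm is taken in the $L^2$ space of the other parties' pasts. Define linear maps into that space by

$$v_l(a)\xi=\frac{W'_k(\omega^j,\cdot)\;\bar h^j_l(a)\cdot\xi}{\Lambda w}.$$

They have Hilbert–Schmidt norm at most one. Since (4) is a finite sum, their ranges lie in one finite-dimensional subspace. The Gram–Schmidt procedure identifies this subspace with a Euclidean space, measurably in $\omega^j$. In the second case of the theorem, $v_l(a)$ does not depend on $a$.

Controller $j$ applies Lemma 1 to these maps and to its fast rule for this frame, with $\delta y'^j_l=\sqrt\Delta\,\xi'_l$ and $\delta y^j_l=\sqrt\Delta\,\xi_l$. It plays $u'^j_l=a'_l$. This uses only its own past and functions fixed at the design stage, so the strategy is decentralized. All controllers use the same $\tau$, which we choose below.

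Let $X^j$ and $X'^j$ be the conditional expectations of $I$ and $I'$ given $\mathcal F_k$ and the new coordinate of party $j$. For $i\ne j$, the terms $I^i$ and $I'^i$ contribute zero, because they are martingale sums in the increments of party $i$.

The controllers are independent given $\mathcal F_k$. By property 1 of Lemma 1, the joint action $u'_l$ therefore has the conditional law of $u_{\tau_l}$. For $j\ge1$ it follows that

$$X^j=\sum_{l=1}^r\bar h^j_l(u^j_l)\cdot\delta y^j_l,\qquad X'^j=\sum_{l=1}^m\bar h^j_{\tau_l}(u'^j_l)\cdot\delta y'^j_l.\tag{11}$$

With $\bar h^0_l=\mathbb E[h^0(u_l)|\mathcal F_k]$, we also have

$$X^0=\frac1r\sum_l\bar h^0_l\cdot\delta y^0,\qquad X'^0=\frac1m\sum_l\bar h^0_{\tau_l}\cdot\delta y^0.\tag{12}$$

For $j\ge1$, (11) says that $W'_k(X^j-X'^j)=\Lambda w\sqrt\Delta\,Z$, with $Z$ as in Lemma 1. Lemma 2(c) and property 2 give

$$\mathbb E_\tau\|W'_k(X^j-X'^j)\|_\diamond^2\le\Lambda^2\Delta\,\mathbb E[w^2]\,c_0/q\le C\Delta/q .$$

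For $j=0$, the same bound follows from (12), property 3 and $\|\cdot\|_\diamond\le\|\cdot\|_2$.

Put $\zeta_k=m^{-1}\sum_lf(u'_l)-r^{-1}\sum_lf(u_l)$. Property 3 also gives $\mathbb E_\tau\|\mathbb E[\zeta_k|\mathcal F_k]\|_2^2\le C/q$. We can therefore fix a deterministic $\tau$ for frame $k$ such that

$$\Delta^{-1}\sum_{j=0}^N\|W'_k(X^j-X'^j)\|_\diamond^2+\|\mathbb E[\zeta_k|\mathcal F_k]\|_2^2\le C/q.\tag{13}$$

This completes the construction of the frame. The constant is uniform in $k$, because (10) holds for every strategy.

**Step 4: Propagation of the error.** Let $M_k=W_k-W'_k$ and $a_k=\|M_k\|_\diamond$, so that $a_0=0$. The increment

$$D=M_{k+1}-M_k=M_k(\ell_k-1)+W'_k(\ell_k-\ell'_k)$$

has conditional mean zero given $\mathcal F_k$. By (10), we have $\|D\|_2\le C\sqrt\Delta$ and

$$\big\|D^j-M_kX^j-W'_k(X^j-X'^j)\big\|_2\le C\Delta.\tag{14}$$

We claim that

$$\|M_kX^j\|_\diamond\le d\Lambda\sqrt\Delta\,a_k.\tag{15}$$

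For $j\ge1$, insert (4) into (11). For each $\mu$ and each coordinate $e$, this gives a term $\sum_l\eta_lF_l$ of $M_kX^j$ with

$$\eta_l=\phi^j_\mu(u^j_l)\,\delta y^j_{l,e},\qquad F_l=M_k\,\psi_{\mu,e}(t_k,\hat x_k)\prod_{i\ge1,\ i\ne j}\mathbb E[\phi^i_\mu(u^i_l)|\mathcal F_k].$$

The $\eta_l$ satisfy the hypothesis of Lemma 2(d) with $s=\Delta/r$. Each factor that multiplies $M_k$ depends on one party, so Lemma 2(b) gives $\|F_l\|_\diamond\le a_k\sup|\psi_\mu|$. Summing over $\mu$ and $e$ proves (15). For $j=0$, use (12), the triangle inequality over $l$, and Lemma 2(d) with the single variable $\eta=\delta y^0_e$.

Put $\epsilon=Cq^{-1/2}$ with a sufficiently large $C$. By (13)–(15) and $\Delta\le T/q^2$,

$$\|D^j\|_\diamond\le d\Lambda\sqrt\Delta\,(a_k+\epsilon),\qquad\|D\|_\diamond\le\epsilon,\qquad\|D\|_\diamond^4\le\Delta\epsilon^4 .$$

Lemma 2(e) now gives
$$a_{k+1}^p\le a_k^p+c\Lambda^2\Delta\,(a_k^p+\epsilon^p).$$
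Since $K\Delta\le T$, the discrete Gronwall inequality yields $a_K\le Cq^{-1/2}$.

**Step 5: Comparison of costs.** We have

$$\hat J[u']-\hat J[u]=\mathbb E[W'_K(\hat\Phi'-\hat\Phi)]-\mathbb E[M_K\hat\Phi].$$

By (4), $\hat\Phi$ is a linear combination of products of one-party functions bounded by one. Its coefficients have total absolute value at most $(T+1)\Lambda$. Lemma 2(a) and (b) give $|\mathbb E[M_K\hat\Phi]|\le Ca_K$.

Next, $\hat\Phi'-\hat\Phi=\Delta\sum_k\zeta_k$ with $|\zeta_k|\le2\Lambda$. The martingale part of this sum has $L^2$ norm at most $C\sqrt\Delta$. Its predictable part has $L^2$ norm at most $Cq^{-1/2}$, by (13). Hence $\hat J[u']\le\hat J[u]+Cq^{-1/2}$.

**Step 6: Quantization.** Let $Y$ be a normalized coordinate of a real increment. The controller keeps only its bin and privately draws $\tilde Y$ from the standard Gaussian law conditioned on that bin. Then $\tilde Y$ is standard Gaussian under the reference measure, and

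$$\mathbb E|Y-\tilde Y|^2\le4/n+4\,\mathbb E[Y^2;|Y|>\sqrt n]\le16/n .$$

Run $u'$ on the redrawn increments. If the likelihood were also evaluated on them, the cost would equal $\hat J[u']$. The true log-likelihood differs from that one by a martingale sum with $L^2$ norm at most $Cn^{-1/2}$. By (8), the cost changes by at most $Cn^{-1/2}$.

Finally, fix all private randomness by Fubini's theorem, and use constant actions after the last frame. The result is an $n$-slot strategy with $\hat J\le\hat J[u]+Cq^{-1/2}$. Together with (9), this proves the theorem. ∎

### D. Proof of Theorem 2

Put $k=4B$ and $\chi(t)=\max(0,\frac1{2k}-|t|)$. Let $b=\sigma=0$, so that the state $x=(\theta,\beta)$ is constant. Its coordinates are independent. The first is uniform on the points $\theta_l=(l-\frac12)/k$, $1\le l\le k$, and the second is uniform on $\{\pm1\}$. Take $U^1=\{\pm1\}$, $h^0=g=0$, and

$$h^1=\beta\chi(t-\theta),\qquad f=-\beta\chi(t-1-\theta)\,u .$$

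After clipping $\beta$ to $[-1,1]$, these functions satisfy (A2) with $\Lambda=2$.

We have $\int\chi=1/(4k^2)$ and $s^2:=\int\chi^2=1/(12k^3)$. Under the reference measure, the variables $\xi_l=s^{-1}\int_0^1\chi(t-\theta_l)dy_t$ are independent standard Gaussians. Let $\bar u_l\in[-1,1]$ be the average of $u_t$ with weight $\chi(t-1-\theta_l)$. Averaging over $x$ gives

$$J[u]=-\frac{e^{-s^2/2}}{4k^3}\sum_l\mathbb E[\bar u_l\sinh(s\xi_l)].$$

An unrestricted controller can take $\bar u_l=\operatorname{sign}\xi_l$. Since $|\sinh z|\ge|z|$,

$$J[u]-J^*\ge\frac{se^{-s^2/2}}{4k^3}\Big(k\sqrt{2/\pi}-\mathbb E\sum_l\bar u_l\xi_l\Big).$$

Condition on the increments after time 1, which are independent of the $\xi_l$. A strategy that carries $B$ bits then selects $\bar u$ from at most $2^B$ fixed vectors of length at most $\sqrt k$. The Gaussian maximal inequality gives
$$\mathbb E\sum_l\bar u_l\xi_l\le\sqrt{2kB\ln2}<0.59k.$$
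The expression in parentheses thus exceeds $k/5$, and $J[u]-J^*\ge10^{-2}k^{-7/2}$. ∎

### E. Proof of Theorem 3

Write (7) in the form (1), (2) with $b=Ax$ and $h^0=\sigma^{-1}Bu$. Under the reference measure, $\sup_t|x_t|$ has a Gaussian tail. Novikov's condition therefore holds on short intervals, and $W$ is a probability density.

For $\varrho\ge1$, replace $x$ in $h^1,\dots,h^N,f,g$ by its projection onto the ball of radius $\varrho$. Let $J^\varrho$ be the resulting cost. The densities and costs of the two problems agree on the event $\{\sup_t|x_t|\le\varrho\}$.

Under either density, $x$ solves the first equation of (7) with a bounded control. By Gronwall's inequality, $\sup_t|x_t|$ has a Gaussian tail uniformly in the strategy and in $\varrho$. Since the costs are quadratic,
$$|J[u]-J^\varrho[u]|\le c_1e^{-\varrho^2/c_1}$$
for a constant $c_1$ that depends only on the problem.

After its costs are divided by $\varrho$, the truncated problem satisfies (A2) with $\Lambda$ proportional to $\varrho$. The constant in (A1) does not depend on $\varrho$. Theorem 1 gives, for some $c_2>0$,

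$$J_n^*-J^*\le\varrho\,e^{c_2\varrho^2}n^{-1/40}+2c_1e^{-\varrho^2/c_1}.$$

With $\varrho^2=1+(\ln n)/(80c_2)$, both terms are bounded by a constant times a negative power of $n$. ∎
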